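# The distance between modular and continuous max-min fair flows on fixed paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-min fair flows on fixed paths are easy to compute when they are continuous, and $\mathcal{NP}$-hard to compute when they must be integral. This paper determines how far apart the two solutions can be. With integral capacities and $D\ge 4$ demands, the largest possible difference in the flow of a demand is exactly $F_{D-1}/2$, where $F_j$ is the $j$th Fibonacci number. The same holds for the total throughput. If the network ranges over the subdivisions of a fixed connected graph, and arbitrary simple paths are allowed, then the largest difference in the flow of a demand is $\Theta(D^\kappa)$. We give the exponent $\kappa$ for every graph. It is 1 for lines, rings and stars, 3 for a ring with a chord, and $b$ for a tree with $b\geq 1$ vertices of degree at least three. We also obtain the exact worst-case sensitivity of the continuous solution to the removal of a demand.

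**Keywords:** Max-min fairness, Modular flows, Proximity, Network topology

## 1 Introduction

This paper compares two Max-Min Fair (MMF) allocations of bandwidth to demands with fixed paths. In the first, flows are real numbers, and the allocation is found by waterfilling [1]. In the second, flows are multiples of a module. Nilsson and Pióro [2] proved that the second problem is $\mathcal{NP}$-hard; see also [3] for layered multicast. They also showed that the modular solution need not be a rounding of the continuous one. In their Example 3, a demand with continuous flow $22/3$ receives 10 modules. Their examples further show that either solution may have the larger throughput. We ask how large these differences can become, and what in the network determines their size.

The closest earlier results are of two kinds. The first concerns proximity of integral and continuous optima. Frank and Murota [4] showed that on an integral base polyhedron the two lexicographic optima lie in a common unit box. The examples of [2] rule this out for general fixed paths. For separable convex objectives, of which MMF is a limiting case, Hochbaum and Shanthikumar [5] gave the bound $D\Delta$, where $D$ is the number of variables and $\Delta$ is the largest absolute subdeterminant of the constraint matrix. For path systems, $\Delta$ can be as large as $2^{\Theta(D\log D)}$.

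The second kind concerns sensitivity of the continuous solution. Afek, Mansour and Ostfeld [6] showed that adding or removing a demand with flow $\theta$ may change another flow by $\Omega(2^{D/2}\theta)$, and never by more than $O(2^D\theta)$. Ros-Giralt et al. [7] use the piecewise linearity of waterfilling to compute its derivatives, and state a bound that is exponential in the diameter of an auxiliary bottleneck graph. Waterfilling solves a triangular system, and it is known that Fibonacci numbers govern the inverses of triangular 0–1 matrices; see Farber and Berman [8]. The recursion in Section 3 rests on the same mechanism.

We connect the two subjects by showing that a modular optimum becomes a continuous optimum of a nearby instance when at most one module is added to each flow. This gives the exact worst-case difference for every $D\geq 4$ (Proposition 1). The same calculation closes the gap between the bounds of [6] (Proposition 2). Our main result, Proposition 3, gives the exact order of growth of the difference on the subdivisions of any fixed connected graph. To the best of our knowledge, this dependence on topology has not been studied before.

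### 1.1 Notation

A network is a connected undirected graph $G$ with a capacity $c_e$ on each edge $e$. Each demand $d=1,2,\ldots,D$ has a simple path $p_d$ with at least one edge. Several demands may have the same path. Let $A=(\delta_{ed})$, where $\delta_{ed}=1$ if $e\in p_d$ and $\delta_{ed}=0$ otherwise. An allocation $x\ge0$ is feasible if $Ax\le c$. An edge $e$ is saturated if $(Ax)_e=c_e$.

The vector $x$ sorted in non-decreasing order is written $\vec x$, and $\succeq$ denotes the lexicographic order. The comparison of two sorted vectors is decided by the smallest value whose multiplicities differ. It is therefore unaffected by deleting common entries. The Fibonacci numbers are $F_0=0$, $F_1=1$ and $F_{j+1}=F_j+F_{j-1}$.

### 1.2 Problem description

We take the module as the unit, so the capacities of a modular instance are positive integers. As in [2], the *Optimal Continuous Solution* (OCS) is the feasible allocation $x$ with lexicographically largest $\vec x$. An *Optimal Integral Solution* (OIS) is a feasible integral allocation $z$ with lexicographically largest $\vec z$. The OIS need not be unique.

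The *gap* of an instance is the maximum of $|z_d-x_d|$ over all demands $d$ and all optimal integral solutions $z$. We seek the largest gap, first over all networks and then over all networks of a given shape.

The OCS exists and is unique for every real $c\ge0$, and we denote it by $X(c)$. A *bottleneck* of demand $d$ is a saturated edge of $p_d$ on which no demand has a larger flow than $d$. We use the standard criterion that a feasible allocation equals $X(c)$ if and only if every demand has a bottleneck [1, 9].

## 2 Some properties of the difference between the solutions

Call a sequence of edges $\sigma=(e_1,\ldots,e_k)$ an *order* if the *groups*

$$S_i=\{d:\ e_i\in p_d,\ e_1,\ldots,e_{i-1}\notin p_d\},\qquad i=1,\ldots,k,$$

are non-empty and cover all demands. For a vector $h$ indexed by the edges, let $L_\sigma h$ be the vector $u$ that is constant on each group and satisfies $(Au)_{e_i}=h_{e_i}$ for all $i$. Only demands of $S_1\cup\dots\cup S_i$ use $e_i$. The system is therefore triangular, and $L_\sigma$ is a well-defined linear map.

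The first property is a form of the known piecewise linearity of waterfilling.

**Property 1.** For $c,c'\ge0$, the vector $X(c')-X(c)$ is a convex combination of the vectors $L_\sigma(c'-c)$, where $\sigma$ ranges over the orders.

*Proof.* Let $C_\sigma$ be the set of capacity vectors $h\geq0$ for which $L_\sigma h$ is feasible and its values on $S_1,S_2,\ldots$ are non-decreasing. This is a closed polyhedron. On it, $e_i$ is a bottleneck of every demand in $S_i$, so $X(h)=L_\sigma h$.

Every $h\ge0$ lies in some $C_\sigma$. To construct $\sigma$ from $X(h)$, repeatedly append a bottleneck of a smallest demand not yet covered. All uncovered demands on that edge have the same flow, as required.

The segment from $c$ to $c'$ can thus be divided into finitely many pieces, each contained in one $C_\sigma$. Summing the changes of $X$ over the pieces gives the statement. □

**Property 2.** For every OIS $z$ there is a vector $s\in\{0,1\}^D$ such that $z+s=X(c+As)$.

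*Proof.* Let $\hat z_e$ be the largest flow on edge $e$. By Property 4 of [2], every demand $d$ has a saturated edge $e\in p_d$ with $\hat z_e\le z_d+1$. Indeed, otherwise we could raise $z_d$ by one and lower by one all flows of at least $z_d+2$, obtaining a better feasible allocation. Put

$$x'_d=\min\{\hat z_e:\ e\in p_d,\ e\text{ is saturated by }z\}.$$

Then $s=x'-z$ belongs to $\{0,1\}^D$. The allocation $x'$ is feasible for the capacities $c+As$, and it saturates the same edges as $z$ does for $c$.

Let $e$ attain the minimum for demand $d$. Every demand $d'$ on $e$ has $x'_{d'}\le\hat z_e=x'_d$. Hence $e$ is a bottleneck of $d$, and $x'=X(c+As)$. □

An *error vector* is a vector $\varepsilon=L_\sigma As-s$, where $\sigma$ is an order and $s\in\{0,1\}^D$. Equivalently, $\varepsilon+s$ is constant on each group, and $(A\varepsilon)_{e_i}=0$ for all $i$.

**Property 3.** If $x$ is the OCS and $z$ is an OIS, then $z-x$ is a convex combination of error vectors.

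*Proof.* By Property 2, $z-x=X(c+As)-X(c)-s$. Apply Property 1. □

The next property goes in the opposite direction, and supplies our lower bounds on the gap. A *cascade* is a path system whose demands are two sets $U^+$ and $U^-$ of $n\geq1$ *seed* demands each, followed by $d_1,\ldots,d_k$. It has edges $e_0,\ldots,e_k$ such that:

(i) $e_0$ is used by exactly the seed demands;

(ii) $e_1$ is used by all demands of $U^-$ and by none of $U^+$;

(iii) for $i\geq1$, $e_i$ is used by $d_i$ and by no $d_j$ with $j>i$.

Put $\varepsilon_d=\pm\frac12$ for $d\in U^\pm$, and let $\varepsilon_{d_i}$ be minus the sum of $\varepsilon_d$ over the earlier demands on $e_i$.

**Property 4.** Every cascade can be given positive integral capacities such that the OIS $z$ is unique and $z-x=\varepsilon$. All flows can be made arbitrarily large.

*Proof.* Choose integers $q\ge0$ and $\Lambda>2\max_d|\varepsilon_d|$. Put $z_d=q$ on $U^-$, $z_d=q+1$ on $U^+$, and $z_{d_i}=q+i\Lambda$. Let $x=z-\varepsilon$. Give each $e_i$ the capacity $(Az)_{e_i}=(Ax)_{e_i}$, and give the other edges enough capacity for both vectors.

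In $x$, all seed flows equal $q+\frac12$, and $q+\frac12<x_{d_1}<\dots<x_{d_k}$. Thus $e_0$ is a bottleneck of the seed demands and $e_i$ is a bottleneck of $d_i$. So $x$ is the OCS.

Let $z'$ be feasible and integral, with $\vec{z'}\succeq\vec z$. All entries of $z'$ are at least $q$, and at most $n$ of them equal $q$. Since $e_0$ has capacity $2nq+n$, exactly $n$ seed entries equal $q$ and the other $n$ equal $q+1$.

Delete the seed entries from both vectors. The comparison now gives $z'_{d_1}\ge q+\Lambda$. The capacity of $e_1$ forces equality, and also forces $z'_d=q$ on $U^-$. Hence $z'=z$ on the seed demands and on $d_1$.

Suppose that $z'=z$ on all demands before $d_i$. Deleting these entries gives $z'_{d_i}\ge q+i\Lambda$, and the capacity of $e_i$ forces equality. By induction, $z'=z$. □

## 3 The gap in an arbitrary network

**Proposition 1.** *In every instance with integral capacities and $D\ge4$ demands, the OCS $x$ and every OIS $z$ satisfy*

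$$\max_d|z_d-x_d|\le\frac{F_{D-1}}2,\qquad \Big|\sum_d z_d-\sum_d x_d\Big|\le\frac{F_{D-1}}2 .$$

*For every $D\geq4$, each bound is attained by an instance with a unique OIS.*

*Proof.* By Property 3, it suffices to prove the bounds for an error vector $\varepsilon$. Suppose that the groups preceding $S_i$ contain $j$ demands. Let $P$ and $N$ be the sums of the positive parts and of the negative parts of their errors, so that $P,N\geq0$. We claim that

$$\max\{P,N\}\le F_j/2,\qquad P+N\le F_{j+1}/2. \tag{1}$$

Let $g=|S_i|$, and let $\bar s$ be the mean of $s$ on $S_i$. Let $R$ be the sum of the errors of the demands on $e_i$ that belong to earlier groups. Then $-N\le R\le P$, and

$$\varepsilon_d=(\bar s-s_d)-R/g,\qquad d\in S_i. \tag{2}$$

The positive parts of the terms $\bar s-s_d$ sum to $\rho=g\bar s(1-\bar s)$, and so do the negative parts. Here $\rho\le g/4$, and $\rho=0$ if $g=1$. The terms $-R/g$ either add at most $P$ to $N$, or add at most $N$ to $P$. The sums $P',N'$ that include $S_i$ therefore satisfy

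$$\max\{P',N'\}\le P+N+\rho,\qquad P'+N'\le P+N+\max\{P,N\}+2\rho. \tag{3}$$

Initially $j=P=N=0$. There are three cases in the induction for (1).

- If $g=1$, use (3) and the Fibonacci recursion.
- If $g\ge2$ and $j\le1$, then $P=N=0$ by (2). Use $F_g\ge g/2$ and $F_{g+1}\ge g$.
- If $g\ge2$ and $j\ge2$, use $F_{j+g}-F_{j+1}\ge g-1\ge g/2$ and $F_{j+g+1}-F_{j+2}\ge2(g-1)\ge g$.

This proves (1). Since $j\le D-1$ and $F_{D-1}\ge2$, equation (2) gives

$$|\varepsilon_d|\le\Big(1-\frac1g\Big)+\frac1g\cdot\frac{F_j}2\le\frac{F_{D-1}}2 .$$

The errors on the last edge of the order sum to zero, and the whole last group uses that edge. Thus $\sum_d\varepsilon_d$ equals a sum over a subset of the earlier groups. By (1), its absolute value is at most $F_{D-1}/2$.

For tightness, take $U^+=\{1\}$, $U^-=\{2\}$ and $d_i=i+2$. For $j=2,\ldots,D$, let edge $e_{j-2}$ be used by demand $j$ and by all earlier demands of the opposite parity. Any such incidence pattern can be realized by simple paths: take the prescribed edges disjoint and join them by connections private to each demand, as in the hardness proof of [2].

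This is a cascade with $\varepsilon_2=-\frac12$, $\varepsilon_3=\frac12$, and

$$\varepsilon_j=-(\varepsilon_{j-1}+\varepsilon_{j-3}+\cdots)=\varepsilon_{j-2}-\varepsilon_{j-1},\qquad j\ge4.$$

Hence $\varepsilon_j=(-1)^{j+1}F_{j-1}/2$ for $j\geq2$. By Property 4, the first bound is attained.

For the second bound, let the last edge instead be used by demand $D$ and by the earlier demands of the same parity. The total error is then $\varepsilon_{D-1}+\varepsilon_{D-3}+\cdots$, whose absolute value is $F_{D-1}/2$. □

The same recursion gives the exact answer to the sensitivity question of [6].

**Proposition 2.** *Consider a continuous instance with demands $0,1,\ldots,D$, in which demand $0$ has MMF flow $\theta$. Removing demand $0$ changes each remaining flow by at most $F_D\theta$. This is best possible for every $D\ge1$.*

*Proof.* Let $a$ be the incidence vector of $p_0$, and let $X$ and $L_\sigma$ refer to demands $1,\ldots,D$. By the bottleneck criterion, their flows before the removal are $X(c-\theta a)$. By Property 1, it suffices to bound the entries of $u=-L_\sigma a$.

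Put $u_0=1$. The entries of $u$ then sum to zero on every edge of the order. Hence (3) holds with $\rho=0$, starting from $P=1$ and $N=0$. After $i$ groups we have $\max\{P,N\}\le F_{i+1}$ and $P+N\le F_{i+2}$. The entries on $S_i$ are therefore at most $F_i\le F_D$ in absolute value.

For tightness, give demand $0$ a private edge of capacity $\theta$. For $j\geq1$, let $e_j$ be used by demand $j$ and by the earlier demands of the opposite parity, counting $0$ as even. Choose capacities so that, without demand $0$, the flows $\Lambda,2\Lambda,\ldots,D\Lambda$ saturate these edges. Give all connecting edges ample capacity. For large $\Lambda$, edge $e_j$ is a bottleneck of $j$ in both instances, and the two flows of demand $j$ differ by $F_j\theta$. □

## 4 The gap in a network of given topology

We now fix the shape of the network, but allow any number of intermediate vertices. For a connected graph $H$ with at least one edge, let $\Gamma_H(D)$ be the supremum of the gap over all subdivisions of $H$, all positive integral capacities, and all systems of at most $D$ simple paths.

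A *branch vertex* is a vertex of degree at least three. The edges of a graph are partitioned into *chains*, which are the maximal paths or cycles whose inner vertices have degree two. A chain containing a leaf is a *spur*. Every other chain is a *trunk*; in particular, a ring consists of one trunk.

By an *end block* we mean a maximal 2-connected subgraph that contains a cycle and at most one cut vertex of the graph. If the graph has $m$ trunks and $\ell$ end blocks, put

$$\kappa=m-\ell+1. \tag{4}$$

These numbers do not change under subdivision. Each end block is a union of trunks, so $\kappa\ge1$. If the graph has $V$ vertices, $E$ edges and $b\geq1$ branch vertices, then $m=b+E-V$.

**Proposition 3.** *For every fixed connected graph $H$ with at least one edge,*

$$\Gamma_H(D)=\Theta(D^{\kappa}).$$

*More precisely, $\Gamma_H(D)\le2\cdot3^\ell(2D+1)^\kappa$. Conversely, there is a constant $C_H$ such that, for every integer $n\geq1$, some instance on a subdivision of $H$ has at most $(4\kappa-2)n+C_H$ demands, a unique OIS, and gap at least $(n/2)^\kappa$.*

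Table 1 gives some values of the exponent. The two bounds are proved in the following subsections.

| Topology | $m$ | $\ell$ | $\Gamma_H(D)$ |
|---|---|---|---|
| Line or star | 0 | 0 | $\Theta(D)$ |
| Ring, with at most one spur | 1 | 1 | $\Theta(D)$ |
| Ring with two spurs at different vertices | 2 | 0 | $\Theta(D^3)$ |
| Ring with one chord | 3 | 1 | $\Theta(D^3)$ |
| Tree with $b\ge1$ branch vertices | $b-1$ | 0 | $\Theta(D^b)$ |
| 2-connected graph with $m$ chains | $m$ | 1 | $\Theta(D^m)$ |

**Table 1.** The worst-case gap on the subdivisions of some graphs.

### 4.1 The upper bound

We follow the total error carried by the ends of paths. Only the first edge of the order on a trunk can multiply this total by a factor that grows with $D$. In each end block, one such opportunity is lost.

*Proof of the upper bound.* Let $G$ be a subdivision of $H$. By Property 3, it suffices to bound one entry $\varepsilon_{d^*}$ of an error vector $\varepsilon=u-s$, where $u=L_\sigma As$. Let $d^*\in S_r$.

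We build a collection of weighted paths. Initially it contains each $p_d$ with weight $-s_d$. In step $i$ we add a further copy of each $p_d$, $d\in S_i$, with weight $u_d$. Let $f_i(e)$ be the total weight on edge $e$ after step $i$. The definition of $u$ gives

$$f_i(e_j)=0\quad(j\le i),\qquad w_i:=\sum_{d\in S_i}|u_d|=|f_{i-1}(e_i)|. \tag{5}$$

For $0\le i<r$, let $K_i$ be the component of $G-\{e_1,\ldots,e_i\}$ containing $p_{d^*}$. Define the *mass* of a vertex set as the sum, over the collected paths, of the absolute weight times the number of ends of the path in the set. Let $T_i$ be the mass of $K_i$ after step $i$. Then $T_0\le2D$.

The paths added in step $i$ contain $e_i$ and avoid $e_1,\ldots,e_{i-1}$. If $e_i$ is not in $K_{i-1}$, they are disjoint from $K_{i-1}$, so $K_i=K_{i-1}$ and $T_i=T_{i-1}$. Call the other steps $i\le r$ *relevant*. Step $r$ is relevant, and $|u_{d^*}|\le w_r$. In a relevant step $i<r$ we have

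$$T_i\le T_{i-1}+2w_i. \tag{6}$$

We divide the relevant steps into three types. For step $r$, only the estimate of $w_r$ is needed.

*Type A: $e_i$ lies on a spur, or on a chain containing an earlier edge of the order.*

Walk from $e_i$ along its chain, in a direction that reaches a leaf or an earlier edge $e_j$ without meeting a branch vertex. Stop at the first such leaf or edge, and let $W$ be the set of vertices visited. The only edges of $G$ leaving $W$ are $e_i$ and, if the walk stopped there, $e_j$. Thus $W$ is one of the two components of $K_{i-1}-e_i$.

A path using exactly one edge that leaves $W$ has exactly one end in $W$. If the walk stopped at a leaf, this bounds $w_i$ by the mass of $W$. If it stopped at $e_j$, the same bound follows from $w_i=|f_{i-1}(e_i)-f_{i-1}(e_j)|$, which holds by (5). In particular, $w_i\le T_{i-1}$.

Each new path has one end in $W$ and one in $K_{i-1}\setminus W$. If $K_i=K_{i-1}\setminus W$, we discard mass at least $w_i$ and add mass $w_i$. Hence $T_i\le T_{i-1}$. If $K_i=W$, then $T_i\le2T_{i-1}$.

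When $K_{i-1}$ contains no branch vertex of $G$, it is a path and both directions are available. We then choose $W$ on the side away from $p_{d^*}$. Consequently $K_i=W$ occurs only in a step where the component loses all its branch vertices. This happens at most once.

*Type B: $e_i$ is the first edge of the order in some end block $B$.*

No edge of $B$ has been deleted, so $B\subseteq K_{i-1}$. Every simple path using $e_i$ has an end in $B$, because it cannot both enter and leave $B$ through a single cut vertex. Hence $w_i\le T_{i-1}$, and (6) gives $T_i\le3T_{i-1}$. There are at most $\ell$ steps of this type.

*Type C: all other relevant steps.*

Here $e_i$ is the first edge of the order on its trunk. If an end block contains any edge of the order, the trunk containing the first such edge has no step of type C. There are therefore at most $m-\ell=\kappa-1$ steps of this type. Only initial paths and paths from relevant steps can use $e_i$, so

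$$w_i\le D+\sum_{j<i,\ j\text{ relevant}}w_j. \tag{7}$$

Now maintain a number $M$, initially $2D$, that bounds the current mass $T_i$ and all relevant $w_j$ so far. Steps of type A leave $M$ unchanged, apart from at most one doubling. For a step of type B it suffices to triple $M$. For a step of type C, (7) gives $w_i\le D+(D-1)M\le DM$, so by (6) it suffices to multiply $M$ by $2D+1$. Thus

$$|\varepsilon_{d^*}|\le1+w_r\le1+4D\cdot3^\ell(2D+1)^{\kappa-1}\le2\cdot3^\ell(2D+1)^\kappa .\qquad\square$$

### 4.2 The lower bound

The construction passes an error repeatedly between spurs, so that it accumulates on a trunk. The two halves of that trunk then serve as spurs, and the process is repeated with the larger error.

Assume that all chains have been subdivided to even length. To *split* a trunk is to replace its middle vertex by two leaves, which turns the trunk into two spurs. Splitting is only a device for describing paths: in the actual network, later paths avoid the middle vertex.

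**Property 5.** Let $G$ be a connected graph with a branch vertex, and let $t$ be a trunk that lies on a cycle.

(a) Splitting $t$ leaves the graph connected. Every end block of the new graph is an end block of $G$ that does not contain $t$.

(b) If $G$ has no end block, then some two leaves are joined both by a simple path containing $t$ and by a simple path using no edge of $t$.

*Proof.* (a) The graph stays connected because $t$ lies on a cycle. The new spurs consist of bridges, so they meet an end block $B$ of the new graph at most in its cut vertex. All edges at the other vertices of $B$ belong to $B$. This remains true when the two new leaves are identified again. Hence $B$ is an end block of $G$, and it contains no edge of $t$.

(b) The block containing $t$ has two distinct cut vertices. In a 2-connected graph, any two vertices are joined by a simple path through any prescribed edge [10, Ch. 3]. Join the two cut vertices in this way through an edge of $t$.

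Extend both ends of the path away from the block, following the tree of blocks. Since there is no end block, both extensions can be continued to leaves. A path between leaves consists of whole chains, so this path contains $t$. Deleting an edge of $t$ leaves $G$ connected, which gives the second path. □

*Proof of the lower bound.* Suppose first that $H$ is a line or a ring, so that $\kappa=1$. Take adjacent edges $e_0,e_1$ in a subdivision. Route $U^+$ on $e_0$, $U^-$ on both edges, and $d_1$ on $e_1$. This cascade has $2n+1$ demands and $\varepsilon_{d_1}=n/2$, so Property 4 applies.

Now let $H$ have a branch vertex. Split one trunk in each end block. The blocks are edge-disjoint, so each of these trunks still lies on a cycle when it is split. By Property 5(a), the resulting graph $K$ is connected, has no end block, and has $m-\ell=\kappa-1$ trunks. It has at least two spurs.

We first describe a process on values $f$ attached to the chains, and then realize it by a cascade. Initially one spur $a_0$ has value $-n/2$, and all other chains have value zero. Two operations are allowed.

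- A *shift from a spur $a$* chooses a route and subtracts the current value $f(a)$ from every chain on it. The route is either $a$ alone, or a simple path from the leaf of $a$ to another leaf.
- A *split* of a trunk $t$ gives both new spurs the value $f(t)$.

Begin with a shift from $a_0$ to another spur. Then perform $\kappa-1$ stages. At the start of each stage, $K$ is connected, has no end block, contains all remaining trunks, and has a spur whose value has magnitude $\theta>0$. At the first stage, $\theta=n/2$.

In a stage, first set the values of all other spurs of $K$ to zero, by shifts along those spurs alone. At most one further shift moves the remaining value to any desired spur $a_1$. Write $f(a_1)=\eta$, so that $|\eta|=\theta$. We choose a trunk $t$, the spur $a_1$, and a *round* of shifts as follows.

*Case 1: $K$ has a cycle.* Choose $t$ on a cycle. Let $a_1,a_2$ be the spurs of the two leaves in Property 5(b). A round shifts from $a_1$ to $a_2$ along the path containing $t$, and back along the path avoiding $t$. It restores all spur values and changes $f(t)$ by $-\eta$.

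*Case 2: $K$ is a tree.* Choose a trunk $t$ with ends $v,v'$ such that $v$ meets no other trunk. There are two spurs $a_1,a_2$ at $v$. Since $v'$ is a branch vertex, there are also two spurs $a_3,a_4$ on its side of $t$. A round consists of the four shifts

$$a_1\to a_3,\qquad a_3\to a_4,\qquad a_4\to a_2,\qquad a_2\to a_1.$$

They subtract $\eta,-\eta,\eta,-\eta$, respectively, and only the first and third use $t$. The round restores all spur values and changes $f(t)$ by $-2\eta$.

In both cases, $n$ rounds change $f(t)$ by at least $n\theta$ in magnitude. Performing either no rounds or $n$ rounds therefore gives $|f(t)|\ge n\theta/2$. End the stage by splitting $t$. In Case 1, Property 5(a) preserves the conditions on $K$. In Case 2, they are preserved by keeping the component of $v'$.

After all stages, some spur has a value of magnitude at least $(n/2)^\kappa$. Finish with a shift from that spur. The number of spurs is bounded in terms of $H$, so the total number of shifts is

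$$k\le4(\kappa-1)n+C_H.$$

It remains to realize the process. It does not depend on the lengths of the chains, so we may subdivide $H$ until every chain has even length at least $2k+2$. Every spur that occurs then has at least $k+1$ edges. Number these from the branch vertex outwards.

Let $e_0$ be edge number $k+1$ of $a_0$. The $n$ demands of $U^+$ use only $e_0$. The $n$ demands of $U^-$ use the first $k+1$ edges of $a_0$.

Demand $d_i$ follows the route of the $i$th shift. It uses the whole of each trunk on the route, but only the first $k+1-i$ edges of each spur. This is a simple path in the subdivision of $H$, since it avoids the middle vertices of the trunks already split. Let $e_i$ be edge number $k+1-i$ of the spur from which the shift is made.

No $d_j$ with $j>i$ reaches $e_i$. The demands of $U^-$ use $e_i$ exactly when it lies on $a_0$, which is the case for $i=1$. The system is therefore a cascade.

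An earlier demand $d_j$ uses $e_i$ exactly when its route contained the spur of $e_i$, or the trunk from which that spur was later formed. By induction on $i$, the sum of the earlier errors on $e_i$ equals the value of this spur just before shift $i$. Thus $\varepsilon_{d_i}$ is exactly the amount that shift $i$ adds along its route.

In particular, $|\varepsilon_{d_k}|\ge(n/2)^\kappa$. The cascade has $2n+k\le(4\kappa-2)n+C_H$ demands, and Property 4 supplies the capacities. This completes the proof of Proposition 3. □

Propositions 1 and 3 also hold for the sorted vectors, which are the ones compared in [2]. Sorting does not increase the largest entrywise difference, so the upper bounds carry over. The lower bounds carry over because, in the instances of Property 4, the demands $d_1,\ldots,d_k$ occupy the same positions in $\vec x$ and $\vec z$.

## 5 Conclusions

We have determined how far a modular max-min fair allocation on fixed paths can be from the continuous one. For $D\geq4$ demands in an arbitrary network, the worst case is exactly $F_{D-1}/2$ modules, both for a single flow and for the throughput. On the subdivisions of a fixed connected graph with $m$ trunks and $\ell$ end blocks, the worst case for a single flow is $\Theta(D^{m-\ell+1})$ modules. Waterfilling therefore predicts every modular flow to within a bound that does not depend on the capacities, although computing the modular optimum is $\mathcal{NP}$-hard.

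The topological lower bounds use subdivisions whose size grows linearly with $D$, and in graphs with cycles they use paths that need not be shortest. On trees the paths are forced, so the exponent is the same under shortest-path routing. We have not determined the exponent for other topologies under that restriction.
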